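# Exact Moments in Adaptive SGD: Lower Bounds and a Faster Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive variants of stochastic gradient descent (SGD) are often analyzed in an idealized form, where moments of the stochastic gradient (SG) are known exactly. Li, Gu, Zhou, Chen and Banerjee showed that a step size and a diagonal preconditioner built from such moments reach $\|\nabla f\|^2\le\epsilon$ in $O(\epsilon^{-2})$ iterations. The standard oracle lower bounds do not cover methods with this information. We answer three questions about it. (1) Can the information behind the step size give a better rate? It cannot: every algorithm needs $\Omega(\epsilon^{-2})$ queries, even when given the full second moment matrix, the loss, the gradient norm and the spectrum of the Hessian. (2) Can the information behind the preconditioner give a better rate? It can: coordinate-wise gradient magnitudes allow $O(\epsilon^{-5/3})$ queries in any dimension, while the preconditioner itself needs $\Omega(\epsilon^{-2})$. (3) How accurate must the magnitudes be? The exponent $2$ can be lowered if and only if their relative error is polynomially small in $\epsilon$.

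## 1 Introduction

Deep nets are usually trained by methods that rescale the SG using estimates of its first and second moments. One way to study these methods is to set estimation aside and grant them the true moments. Li et al. [13] do so for smooth non-convex losses. With $\mu$ the gradient and $M$ the second moment of the SG, their Theorem 3 treats a step size proportional to $\|\mu\|^2/\operatorname{Tr}M$ and a diagonal preconditioner proportional to $\mu_j^2/M_{jj}$. Both bring the squared gradient norm below $\epsilon$ in $O(\epsilon^{-2})$ iterations.

Plain SGD has the same rate without any moment information, so it is natural to suspect that the information is being wasted. In this paper we examine that possibility through three questions.

First, *can any algorithm profit from the exact second moment?* The experiments of [13] show that the top eigenspaces of $M$ and of the Hessian overlap, which suggests that $M$ could stand in for second order information. We prove that in the worst case it gives no speedup. The lower bound survives when the algorithm also learns the loss, the gradient norm, every eigenvalue of the Hessian, and the principal angles between the two eigenspaces.

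Second, *does the diagonal preconditioner make full use of the numbers $\mu_j^2$?* It does not. SGD takes short steps because curvature turns a noisy displacement into an increase of the loss. We show that gradient magnitudes can cancel this effect, even though the signs of the gradient remain almost unknown. The resulting algorithm needs $O(\epsilon^{-5/3})$ queries.

Third, *does the gain survive estimation error?* With relative error $\tau$ in the magnitudes, we place the complexity between $\tau^2\epsilon^{-2}/\log(e/\tau)$ and $\tau\epsilon^{-2}+\epsilon^{-5/3}$.

The table summarizes the results, with all parameters other than $\epsilon$ fixed. In terms of the unsquared norm $\varepsilon=\sqrt\epsilon$, the two rates are $\varepsilon^{-4}$ and $\varepsilon^{-10/3}$.

| Information supplied with each SG | Queries |
|---|---|
| Exact $M$, loss, gradient norm and Hessian spectrum | $\Theta(\epsilon^{-2})$ |
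| Exact covariance, and magnitudes with a fixed relative error | $\Theta(\epsilon^{-2})$ |
| Exact magnitudes | $O(\epsilon^{-5/3})$ |

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4, 5 and 6 take up the three questions in order, and Section 7 concludes. All proofs are in the Appendix.

## 2 Related Work

**Hessian and second moment.** The overlap observed in [13] has a rigorous counterpart for Gaussian mixtures [4]. Kunstner et al. [12] give examples where the empirical Fisher matrix is a poor preconditioner. Bhattacharjee et al. [6] show that exact gradient and Fisher information need not determine a useful natural gradient step. These works concern particular models or updates, whereas we bound the complexity of every algorithm that sees $M$.

**Moment based step sizes.** Factors of the form $\mu_j^2/M_{jj}$ go back to Schaul et al. [15]. Balles and Hennig [3] analyze them with exact moments for strongly convex losses, and relate the reliability of the sign of an SG to ADAM. Bernstein et al. [5] bound that reliability under symmetric unimodal noise, and our Lemma 2 is an estimate of the same kind. The standard ways to beat $\epsilon^{-2}$ use smooth sample losses queried at two points [10] or second order smoothness and information [2]. Our algorithm uses neither.

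**Lower bounds.** SGD needs $O(\epsilon^{-2})$ iterations [11]. Drori and Shamir [9] match this for SGD with a class of adaptive step sizes. The closest result is that of Arjevani et al. [1], who match it for all algorithms that see an SG and the exact loss. Their SG takes two values, a rare one of which carries the next hidden direction. The common value and $M$ determine the rare value up to sign, so their argument fails once $M$ is revealed.

Our hard losses follow the chain principle of Carmon et al. [7] and, as in [1], put noise only where progress is being made. Charging a statistical cost to each stage of a chain also appears in recent bounds for other oracles [14, 18]. We claim no novelty for these principles, or for light-tailed noise as such. Our contribution is to keep the hidden directions out of the side information.

## 3 Preliminaries

For a loss $f:\mathbb R^p\to\mathbb R$, let $\mu=\nabla f$ and $H_f=\nabla^2f$. Let $\Sigma$ be the covariance of the SG and $M=\Sigma+\mu\mu^T$ its second moment. All of these are functions of the parameter $\theta$. Norms are Euclidean or spectral, $|\mu|$ is taken entrywise, and $c,C$ are positive absolute constants that may change from line to line.

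**Assumption 1.** The loss is twice continuously differentiable, $\|H_f\|\le L$ everywhere, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** The dimension is $p\ge3$, and the SG at $\theta$ is
$$G=\mu(\theta)+\Sigma(\theta)^{1/2}g,\qquad \operatorname{Tr}\Sigma(\theta)\le\sigma^2,$$
where $g$ is drawn afresh from the uniform distribution on the sphere of radius $\sqrt p$.

An *instance* is a pair $(f,\Sigma)$ satisfying both assumptions. This is the model of [13], with the Hessian bound imposed globally and the batch size absorbed into $\Sigma$. Our results also hold when $g$ is standard Gaussian.

Theorem 3 of [13] concerns the update $\theta_{t+1,j}=\theta_{t,j}-\eta_{t,j}G_{t,j}$ with
$$\eta_{t,j}=\alpha_t\frac{\|\mu\|^2}{L\operatorname{Tr}M}\quad\text{(scalar rule)},\qquad \eta_{t,j}=\alpha_{t,j}\frac{\mu_j^2}{LM_{jj}}\quad\text{(diagonal rule)}.$$
The moments are evaluated at $\theta_t$, the factors $\alpha$ lie in $(1/2,3/2)$ and are chosen before $G_t$ is drawn, and $0/0=0$. Both rules achieve $\min_t\mathbb E\|\mu(\theta_t)\|^2\le\epsilon$ within $O(L\Delta(\sigma^2+\epsilon)/\epsilon^2)$ iterations.

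An *algorithm* chooses each query point in $\mathbb R^p$ as a measurable function of earlier replies and its own randomness. Its output counts as a query. We say that it *stalls for $T$ queries* if, with probability at least $3/4$, each of its first $T$ queries has $\|\mu\|^2\ge4\epsilon$. In that case $\mathbb E\|\mu\|^2\ge3\epsilon$ at each of those queries.

## 4 Exact Second Moment

### 4.1 Lower Bound

Call a measurable statistic $\mathcal I(\mu,M,H_f)$ *invariant* if
$$\mathcal I(O\mu,OMO^T,OH_fO^T)=\mathcal I(\mu,M,H_f)$$
for every orthogonal matrix $O$. One such statistic lists $\|\mu\|$, the spectra of $H_f$, $\Sigma$ and $M-H_f$, and the principal angles between the eigenspaces of $H_f$ and $M$.

**Definition 1.** A *second moment oracle* returns an SG together with the exact values of $f$, $M$ and a fixed invariant statistic at the query point.

**Theorem 1.** *Let $\epsilon\le cL\Delta$ and $\epsilon\log(L\Delta/\epsilon)\le c\sigma^2$. There is a distribution over instances on which every algorithm with a second moment oracle stalls for $cL\Delta\sigma^2/\epsilon^2$ queries.*

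The proof is in Appendix B. In this range, the scalar rule is therefore optimal up to an absolute constant. No preconditioner built from $M$ can improve its worst case, including $M^{-1}$, $M^{-1/2}$ and projections onto top eigenspaces.

The hard instance hides a unit vector in each of about $L\Delta/\epsilon$ blocks of coordinates. Its covariance is smaller along the gradient by exactly $\mu\mu^T$, so the hidden vector cancels from $M$. Such a cancellation fits within the variance budget only where the gradient is not too large. The loss therefore switches off the signal about the next hidden vector wherever its gradient is large.

### 4.2 Second Moment versus Covariance

The oracle cannot also return $\Sigma$, since $M-\Sigma=\mu\mu^T$ determines $\mu$ up to one sign. Along gradient descent with step $1/(2L)$, consecutive nonzero gradients have positive inner product, so that sign can be tracked. Running one copy for each initial sign takes $O(L\Delta/\epsilon)$ queries. Theorem 1, and Theorem 3 below, show that neither matrix helps alone.

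## 5 Exact Gradient Magnitudes

The diagonal rule knows more than Definition 1 provides, because $\mu_j^2$ is not invariant.

**Definition 2.** A *$\tau$-magnitude oracle* returns an SG and a vector $a\in[0,\infty)^p$ with $\|a-|\mu|\|\le\tau\|\mu\|$. The error may be adversarial.

The case $\tau=0$ is a subset of the information used by the diagonal rule. That rule gains nothing from it in the worst case.

**Proposition 1.** *Let $\epsilon\le c\min(L\Delta,\sigma^2)$. There is an instance on which the diagonal rule, started at $0$ with exact moments and any admissible factors $\alpha_{t,j}$, stalls for $cL\Delta\sigma^2/\epsilon^2$ queries.*

### 5.1 Cancelling the Curvature

Let $b\in\{-1,0,1\}^p$ be a guess of the signs of $\mu$ at $\theta_0$, and put $\eta=1/(16L)$. We want coordinate $j$ to lower the loss by $\eta\mu_j^2$ if its guess is right, and to raise it by the same amount if its guess is wrong.

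To arrange this, we move each coordinate at a speed inversely proportional to its current magnitude. The difficulty is that a partial derivative may cross zero on the way. We therefore speed up any coordinate whose magnitude is changing, so that it finishes before a crossing.

Fix an integer $n\ge1$, and let $a_t$ be the reply at $\theta_t$. Coordinates with $a_{0,j}=0$ do not move. For the others, set $\pi_{-1,j}=0$ and, for $t=0,\dots,n-1$,
$$\pi_{t,j}=\min\Big\{1,\ \frac{t+1}n+\frac2{a_{0,j}}\sum_{r=1}^t|a_{r,j}-a_{r-1,j}|\Big\},\tag{1}$$
$$\theta_{t+1,j}=\theta_{t,j}-\eta\,b_j\,(\pi_{t,j}-\pi_{t-1,j})\,\frac{a_{0,j}^2}{\max(a_{t,j},\,a_{0,j}/4)}.\tag{2}$$
Here $\pi_{t,j}$ is the fraction of its assigned change in loss that coordinate $j$ should have delivered after step $t$.

**Lemma 1.** *Let Assumption 1 hold, let $\tau\le1/(16n)$, and write $\mu=\mu(\theta_0)$. For every $b$,*
$$\Big|f(\theta_n)-f(\theta_0)+\eta\sum_jb_j\mu_j|\mu_j|\Big|\le\frac{64\,\eta\|\mu\|^2}n.$$

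The step size is of order $1/L$, yet the curvature term vanishes as $n$ grows. Even a slight bias of $b$ towards the true signs now lowers the loss, and a small batch supplies such a bias.

**Lemma 2.** *Let Assumption 2 hold, and let $b$ be the sign vector of the average of $B$ SGs at one point. Then*
$$\mathbb E\sum_jb_j\mu_j|\mu_j|\ \ge\ \frac38\sum_j\frac{|\mu_j|^3}{\sqrt{\mu_j^2+\Sigma_{jj}/B}}\ \ge\ \frac38\cdot\frac{\|\mu\|^3}{\sqrt{\|\mu\|^2+\sigma^2/B}}.$$

### 5.2 Convergence

**Algorithm 1.** Set
$$k=\max(8,\sigma^2/\epsilon),\quad \rho=\max(k^{-1/3},10^4\tau),\quad B=\lceil4\rho^2k\rceil,\quad n=\lceil512/\rho\rceil.$$
Start at $0$ and repeat the following round.

1. Query the current point to obtain $a_0$. If $\|a_0\|\le(1-\tau)\sqrt\epsilon$, return that point.
2. Draw $B$ fresh SGs there, and let $b$ be the sign vector of their average.
3. Run (1) and (2), and move to $\theta_n$.

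**Theorem 2.** *Let $0\le\tau\le10^{-5}$. On every instance, Algorithm 1 almost surely returns a point with $\|\mu\|^2\le\epsilon$. Its expected number of queries is at most*
$$1+C\,\frac{L\Delta}\epsilon\Big(1+\Big(\frac{\sigma^2}\epsilon\Big)^{2/3}+\tau\,\frac{\sigma^2}\epsilon\Big).$$

Appendix C contains the proofs for this section. With exact magnitudes and $\epsilon\le\sigma^2$, the bound is $O(L\Delta\sigma^{4/3}/\epsilon^{5/3})$. By Proposition 1, this beats the true worst case of the diagonal rule by a factor of order $(\sigma^2/\epsilon)^{1/3}$. The algorithm uses no loss values, and it takes $O(p)$ arithmetic operations per query.

### 5.3 Comparison with ADAM

Let $r_j=|\mu_j|/\sqrt{M_{jj}}$, with $M$ computed for the batch in use. This is the size of the idealized ADAM update. As noted in [13], the diagonal rule multiplies the SG by $r_j^2$, and its guaranteed decrease per step is of order $L^{-1}\sum_j\mu_j^2r_j^2$.

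A round of Algorithm 1 gains a constant times $L^{-1}\sum_j\mu_j^2r_j$, less the error in Lemma 1. The speedup comes from replacing $r_j^2$ by $r_j$.

## 6 Inexact Gradient Magnitudes

The last term in Theorem 2 is of order $\epsilon^{-2}$ for every fixed $\tau>0$. A term of this kind is unavoidable.

**Theorem 3.** *Let $0<\tau\le1$ and $\epsilon\le c\min(\tau^2L\Delta,\sigma^2)$. There is a distribution over instances, each equipped with a $\tau$-magnitude oracle, on which every algorithm stalls for*
$$c\,\frac{\tau^2}{\log(e/\tau)}\cdot\frac{L\Delta\sigma^2}{\epsilon^2}$$
*queries. This holds even if each reply also contains the exact matrix $\Sigma$.*

The proof is in Appendix D. In the hard instance, the loss is V-shaped in each coordinate of a block, with a hidden vertex. The magnitude of the slope is the same on both sides. It reveals the vertex only within a narrow interval, and the permitted error conceals the few coordinates that fall there.

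**Corollary 1.** *Fix $L,\Delta,\sigma>0$, and let $\tau=\tau(\epsilon)\in[0,1]$. The worst-case expected number of queries needed to reach $\|\mu\|^2\le\epsilon$ is $O(\epsilon^{-q})$ for some $q<2$ if and only if $\tau=O(\epsilon^s)$ for some $s>0$.*

Indeed, Theorem 2 gives $q=2-\min(s,1/3)$. If no such $s$ exists, then $\tau=\epsilon^{o(1)}$ along a sequence $\epsilon\to0$, and Theorem 3 gives $\epsilon^{-2+o(1)}$ along that sequence.

## 7 Conclusions

The two rules in Theorem 3 of [13] have the same rate, but the information they assume differs in power. The scalar rule is optimal among all algorithms that know the full second moment and the Hessian spectrum. The diagonal rule is suboptimal by a polynomial factor for its own information, and recovering such a factor requires polynomially accurate magnitudes.

These are worst-case oracle results. The hard losses are not deep nets, their covariance depends discontinuously on $\theta$, and we do not claim that accurate magnitudes are cheap to obtain. We have not shown that the exponent $5/3$ is optimal, and we have not closed the gap between $\tau^2$ and $\tau$.

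## Appendix A. The Hard Losses

### A.1 Construction

Fix a smooth function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S'>0$ on $(0,1)$. Write $S_{s,s'}(y)=S((y-s)/(s'-s))$, and put
$$\omega=S_{0.1,0.5},\qquad\beta(y)=y\,(1-S_{0.2,0.3}(y)),\qquad\gamma=3(1-S_{0.3,0.4}),$$
$$\chi=1-S_{1,2},\qquad\kappa=1-S_{2,3},\qquad\Lambda=1+\max\omega'.$$

A *link* with parameter $\ell\ge1$ consists of a smooth function $P\ge0$ on $\mathbb R^d$ with $P(0)=0$, and smooth functions $y_u$ on $\mathbb R^d$ indexed by a *key* $u$. For absolute constants $C_0\ge1\ge c_0>0$, we require:

- **(L1)** $|y_u|,\|\nabla y_u\|\le C_0$ and $\|\nabla^2y_u\|,\|\nabla^2P\|\le C_0\ell$ everywhere.
- **(L2)** $\|\nabla P-\lambda\nabla y_u\|\ge c_0\lambda$ for all $\lambda\in[0,\Lambda]$, at every point where $y_u\le1/2$.

Given keys $u_1,\dots,u_N$ and $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, write $y_i=y_{u_i}(x_i)$. Define
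$$F_0=\sum_i\big(P(x_i)-\omega(y_i)\big),\qquad D_i=E+\sum_{l<i}\gamma(y_l),$$
$$U=\sum_i\chi(D_i)\beta(y_i),\qquad F=F_0-\delta U.$$
Here $E$ is either $0$ or $\|\nabla F_0\|^2$. We use the second choice only when $\|\nabla^2E\|\le C$.

Block $i$ is *unsolved* at $x$ if $y_i\le0.1$. It is *active* if it is unsolved and $D_i\le2$. Let $I_i$ denote the projection onto block $i$.

**Lemma 3.** *For a sufficiently small absolute constant $\delta\le1/C_0$, the following hold.*

*(a) $F(0)-\inf F\le3N$ and $\|\nabla^2F\|\le\bar L$, where $\bar L=C\ell\ge1$.*

*(b) If some block is unsolved at $x$, then $\|\nabla F(x)\|\ge c_0\delta$.*

*(c) At most one block is active at $x$. If block $i$ is active, then $\|\nabla D_i\|\le C$. If in addition $E=\|\nabla F_0\|^2$, then $\|\nabla F\|\le2$.*

*(d) There are smooth functions $F^{(i)},D^{(i)}$ not involving $u_i$ with the following property. Wherever block $i$ is unsolved, $D_i$ agrees to all orders with $D^{(i)}$, and $F$ agrees to all orders with $F^{(i)}-\delta\chi(D^{(i)})y_i$. At such a point no later block is active, and the values $D_l$ for $l<i$ do not involve $u_i$. If $E=0$, neither $D^{(i)}$ nor $F^{(i)}-P(x_i)$ depends on $x_i$.*

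*Proof.* The $i$-th term of $U$ is supported in the closed set $K_i=\{D_i\le2,\ y_i\le0.3\}$. On $K_i$ we have $\gamma(y_i)=3$, so $D_l\ge3$ for $l>i$. The sets $K_i$ are therefore disjoint.

A nonnegative function $h$ with $\|\nabla^2h\|\le C$ satisfies $\|\nabla h\|^2\le2Ch$. Apply this to $E$ and to $\gamma$. Since the blocks are orthogonal,
$$\|\nabla D_i\|^2\le2\|\nabla E\|^2+2C_0^2\sum_{l<i}\gamma'(y_l)^2\le CD_i.$$
The Hessians of $F_0$ and $D_i$ are block diagonal, with norm at most $C\ell$. By disjointness and the product rule,
$$|U|\le C_0,\qquad\|\nabla U\|\le C_1,\qquad\|\nabla^2U\|\le C\ell,$$
where $C_1$ is absolute. Since $F_0(0)\le0$ and $F_0\ge-N$, part (a) follows. So does (c), once $\sqrt2+C_1\delta\le2$.

For (b), we may assume $\|\nabla F(x)\|\le\delta$, so that $\|\nabla F_0(x)\|\le(1+C_1)\delta$. Choose $\delta$ with
$$(1+C_1)\delta<\min\Big(1,\ c_0\min_{[0.2,0.4]}\omega'\Big).$$
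Then $E(x)<1$, and (L2) with $\lambda=\omega'(y_l)$ shows that no $y_l$ lies in $[0.2,0.4]$. Let $i$ be the first index with $y_i<0.2$. Near $x$ we have $D_i=E<1$, and hence $U=y_i$. Block $i$ of $\nabla F$ is thus $\nabla P-(\omega'(y_i)+\delta)\nabla y_i$. By (L2), its norm is at least $c_0\delta$.

For (d), note that $\omega$ vanishes to all orders on $(-\infty,0.1]$. Deleting $\omega(y_i)$ from $F_0$, and correspondingly from $E$, therefore changes no derivative at $x$. After this deletion, let $D^{(i)}$ be $D_i$, and let $F^{(i)}$ be $F$ with only the terms $l<i$ kept in $U$. Near $x$ we have $\beta(y_i)=y_i$, and $D_l\ge3$ for $l>i$. All claims in (d) follow. ∎

Wherever block $i$ is unsolved, part (d) gives
$$\nabla F=\nabla F^{(i)}-\delta y_iv-\lambda\nabla y_i,\qquad v=\nabla\big[\chi(D^{(i)})\big],\quad\lambda=\delta\chi(D^{(i)}).\tag{3}$$
Neither $v$ nor $\lambda$ involves $u_i$, and both vanish unless block $i$ is active. Also $\|v\|\le C$ and $0\le\lambda\le\delta$.

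### A.2 Common Reductions

**Scaling.** Let $\epsilon'=4\epsilon/(c_0\delta)^2$ and $N=\lfloor L\Delta/(3\bar L\epsilon')\rfloor$. Set
$$f(\theta)=\frac{\bar L\epsilon'}L\,F\Big(\frac{L\theta}{\bar L\sqrt{\epsilon'}}\Big),$$
and multiply SGs by $\sqrt{\epsilon'}$. Then Assumption 1 holds, and $\|\nabla f\|^2\ge4\epsilon$ wherever a block is unsolved. In the lower bound proofs we may therefore work with $F$, write $\mu=\nabla F$, and use the variance budget $\sigma^2/\epsilon'$. In each case the hypotheses give $N\ge3$ and $N\ge cL\Delta/(\ell\epsilon)$.

**Gaussian noise.** For $r\le p-4$, the first $r$ coordinates of $g$ are within total variation distance $2(r+3)/(p-r-3)$ of a standard Gaussian vector [8]. Pad the instance with coordinates on which the loss is constant and the covariance is zero. For large $p$, the spherical and Gaussian versions of $T$ queries can then be coupled to agree with probability at least $7/8$. Padding does not affect the arguments below, so it suffices to prove failure probability at most $1/8$ under Gaussian noise.

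**Counting.** For each key, we will declare some points of its block to be *hits*, including all points with $y_u>0.1$. Fix integers $n\ge0$ and $T<(n+1)N$. Let $\mathcal B_i$ be the event that block $i$ is hit within $T$ queries and is active in at most $n$ queries before its first hit.

Suppose that no $\mathcal B_i$ occurs. By Lemma 3(c), hitting every block would take at least $(n+1)N$ queries. Some block is therefore unsolved throughout. It thus suffices to show
$$\sum_i\mathbb P(\mathcal B_i)\le1/8.\tag{4}$$

To bound $\mathbb P(\mathcal B_i)$, we condition on the other keys. We stop the run, without replying, at the first query that hits block $i$ or makes it active for the $(n+1)$-st time. We call this the *stopped run*. Together with $u_i$, it determines $\mathcal B_i$.

## Appendix B. Exact Second Moment: Proof of Theorem 1

### B.1 The Link

Let the keys be independent and uniform on the unit sphere of $\mathbb R^d$. Define
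$$y_u(x)=\langle u,x\rangle\,\kappa(\|x\|),\qquad P(x)=K\int_0^{\|x\|}S_{1,2}(s)\,ds,$$
where $K=\Lambda(1+\sup\|\nabla y_u\|)\ge2$.

The radial factors are constant on the unit ball. Outside it, the first three derivatives of $\|x\|$ have norms bounded independently of $d$. The same is therefore true of $y_u$, $P$ and $W=P-\omega(y_u)$. This gives (L1) with $\ell=1$. It also permits $E=\|\nabla F_0\|^2$, whose Hessian has diagonal blocks $2(\nabla^2W)^2+2\nabla^3W[\nabla W]$. We make this choice of $E$.

For (L2), there are three cases.

- If $\|x\|\le1$, then $\|\nabla P-\lambda\nabla y_u\|=\lambda$.
- If $1<\|x\|<2$ and $y_u\le1/2$, then $\nabla y_u=u$, and $\nabla P$ makes an angle of at least $\pi/3$ with $u$. The norm is at least $\lambda\sqrt3/2$.
- If $\|x\|\ge2$, then $\|\nabla P\|=K$, and the norm is at least $\Lambda\ge\lambda$.

A hit is a point with $y_u>0.1$.

### B.2 The Oracle

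Where no block is active, set $\Sigma=0$. Suppose block $i$ is active, and regard $u=u_i$ as a vector in that block. Since $\|\nabla P(x_i)\|^2\le E\le2$, we have $\|x_i\|<2$. Thus $y_i=\langle u,x_i\rangle$, and (3) becomes
$$\mu=\bar\mu-\lambda u,\qquad\bar\mu=\nabla F^{(i)}-\delta y_iv,\qquad\|\bar\mu\|\le3.$$
Define
$$M=4(\bar\mu\bar\mu^T+I_i),\qquad\Sigma=M-\mu\mu^T.$$
We have $\mu\mu^T\preceq2\bar\mu\bar\mu^T+2uu^T\preceq M/2$. Hence $\Sigma\succeq0$ and $\operatorname{Tr}\Sigma\le36+4d\le40d$. We take $d=\lfloor\sigma^2/(40\epsilon')\rfloor$.

If block $i$ is unsolved and inactive, Lemma 3(d) shows that the law of the reply does not involve $u$. If it is active, then $F$ and $M$ involve $u$ only through $\langle u,x_i\rangle$.

The same holds for the invariant statistic. Suppose $\langle u',x_i\rangle=\langle u,x_i\rangle$. The reflection $O$ of block $i$ that exchanges $u$ and $u'$ fixes $x$ and carries one loss to the other. It sends $\bar\mu=\mu+\lambda u$ to $O\bar\mu$, and so it sends $(\mu,M,\nabla^2F)$ to $(O\mu,OMO^T,O\nabla^2FO^T)$.

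It remains to control the SG, whose law at an active query is $\mathcal N(\mu,M-\mu\mu^T)$. Compare it with $\mathcal N(0,M)$ by applying $M^{-1/2}$ on the range of $M$. Let $s=\|M^{-1/2}\mu\|$, so that $s^2\le1/2$. The two laws differ in one direction only, where they are $\mathcal N(s,1-s^2)$ and $\mathcal N(0,1)$. Their density ratio at $z$ is
$$\frac1{\sqrt{1-s^2}}\exp\Big(\frac12-\frac{(1-sz)^2}{2(1-s^2)}\Big)\le\sqrt{2e}<3.\tag{5}$$

### B.3 The Cost of One Block

Consider a reference version of the stopped run, in which the SG is drawn from $\mathcal N(0,M)$ whenever block $i$ is active. Write $\mathbb Q$ for its law, jointly with $u$. By (5),
$$\mathbb P(\mathcal B_i)\le3^n\,\mathbb Q(\mathcal B_i).$$

The reference replies can be generated from independent randomness and at most $n$ adaptive linear measurements of $u$. So for each $t$ there is a vector $z_t$, computed from those data, that equals block $i$ of the $t$-th query whenever the run reaches that query. A hit requires $\|z_t\|<3$ and $\langle u,z_t\rangle>0.1$.

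Apply Gram–Schmidt to the measurement vectors followed by $z_t$, and complete the result to $n+1$ orthonormal vectors. Each is chosen using only independent randomness and the coordinates of $u$ along its predecessors. Given those coordinates, the rest of $u$ is uniform on a sphere in the orthogonal complement. By induction, the $n+1$ coordinates have the same law as the first $n+1$ standard coordinates of $u$.

A hit forces the norm of these coordinates to exceed $1/30$. If $n+1\le d/3600$, its mean is at most $1/60$. A 1-Lipschitz function on the unit sphere exceeds its mean by $s$ with probability at most $2e^{-cds^2}$ [16, Theorem 5.1.4]. Therefore $\mathbb Q(\mathcal B_i)\le2Te^{-c_1d}$ for an absolute $c_1>0$.

Take $n=\lfloor c_2d\rfloor$ with $c_2=\min(c_1/3,1/7200)$. For $T<(n+1)N$,
$$\sum_i\mathbb P(\mathcal B_i)\le2N^2d\,e^{-c_1d/2}.$$
When the constant $c$ in the theorem is small, its hypotheses make $d$ at least a large multiple of $\log(2N)$. Then $n+1\le d/3600$ and (4) holds. Since $(n+1)N\ge c_2dN\ge cL\Delta\sigma^2/\epsilon^2$, the theorem follows. ∎

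## Appendix C. Exact Gradient Magnitudes: Proofs

### C.1 Proof of Proposition 1

Use the link of Appendix B.1 with $d=1$, all keys equal to $1$, and $E=0$. Put $k=\sigma^2/\epsilon'$. Set $\Sigma=kI_i$ when block $i$ is active, and $\Sigma=0$ when no block is. After scaling, the rule uses $\bar L\ge1$ in place of $L$.

While $|x_i|\le0.1$, equation (3) gives $\mu_i=-\lambda$. Hence $x_i$ moves only when it is active. In that case $|\mu_i|\le1$ and $M_{ii}\ge k$. Its increment then has conditional mean at most $2/k$ in absolute value, and conditional second moment at most $3/k$.

Let $n=\lfloor10^{-4}k\rfloor$. Call coordinate $i$ *fast* if it leaves $[-0.1,0.1]$ within its first $n$ active steps. Its drift over those steps, up to exit, is below $0.05$. By Doob's maximal inequality for the stopped martingale part, it is fast with probability at most $3\cdot10^{-4}/0.05^2<1/8$.

By Markov's inequality, with probability at least $3/4$ fewer than $N/2$ coordinates are fast. In $T<(n+1)N/2$ steps, fewer than $N/2$ coordinates are active more than $n$ times. Some coordinate therefore remains unsolved throughout, and $(n+1)N\ge cL\Delta\sigma^2/\epsilon^2$. ∎

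### C.2 Proof of Lemma 1

Write $\mu_t=\mu(\theta_t)$, $\nu=\|\mu_0\|$ and $h_t=\theta_{t+1}-\theta_t$. Let $\tilde\mu_t$ have the magnitudes $a_t$ and the signs of $\mu_t$, counting zero as positive. Then $\|\tilde\mu_t-\mu_t\|\le\tau\|\mu_t\|$.

**The steps are short.** We show by induction that $L\|h_t\|\le\nu/n$. If this holds before time $t$, then $\|\mu_r\|\le2\nu$ for $r\le t$. Hence
$$\|\tilde\mu_t-\mu_t\|\le\frac\nu{8n},\qquad\|a_t-a_{t-1}\|\le\|\tilde\mu_t-\tilde\mu_{t-1}\|\le\frac{5\nu}{4n},\tag{6}$$
where time differences at $t=0$ are read as zero. From (1) and (2),
$$|h_{t,j}|\le4\eta\big(a_{0,j}/n+2|a_{t,j}-a_{t-1,j}|\big).$$
So $L\|h_t\|\le\frac14\big(\frac{17}{16}+\frac52\big)\frac\nu n\le\frac\nu n$, as claimed. Taylor's theorem and (6) now give
$$\Big|f(\theta_n)-f(\theta_0)-\sum_t\langle\tilde\mu_t,h_t\rangle\Big|\le\frac{\nu^2}{2Ln}+\frac{\nu^2}{8Ln}=\frac{10\,\eta\nu^2}n.\tag{7}$$

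**Few coordinates jump.** Among coordinates with $a_{0,j}>0$, call $j$ *bad* if $|\tilde\mu_{t,j}-\tilde\mu_{t-1,j}|>a_{0,j}/4$ for some $1\le t<n$, and *good* otherwise. By (6),
$$\sum_{j\text{ bad}}a_{0,j}^2\le16\sum_t\|\tilde\mu_t-\tilde\mu_{t-1}\|^2\le\frac{25\nu^2}n.\tag{8}$$

**Good coordinates deliver their assigned change.** Let $j$ be good, and suppose $\pi_{t,j}>\pi_{t-1,j}$ with $t\ge1$. Then $\pi_{t-1,j}<1$, so (1) gives $a_{r,j}>a_{0,j}/2$ for all $r<t$. The jumps of $\tilde\mu_{r,j}$ are at most $a_{0,j}/4$. Its sign is therefore constant through time $t$, and $a_{t,j}>a_{0,j}/4$. Both conclusions are trivial for $t=0$. For every $t$, then,
$$\tilde\mu_{t,j}h_{t,j}=-\eta b_j\tilde\mu_{0,j}a_{0,j}(\pi_{t,j}-\pi_{t-1,j}).$$
Since $\pi_{n-1,j}=1$, summing gives
$$\sum_t\tilde\mu_{t,j}h_{t,j}=-\eta b_j\tilde\mu_{0,j}a_{0,j}.\tag{9}$$

Identity (9) also holds when $a_{0,j}=0$. For a bad coordinate, each side of (9) is at most $\eta a_{0,j}^2$ in absolute value. By (8), the bad coordinates contribute an error of at most $50\,\eta\nu^2/n$. Finally,
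$$\sum_j\big|\tilde\mu_{0,j}a_{0,j}-\mu_{0,j}|\mu_{0,j}|\big|=\sum_j|a_{0,j}^2-\mu_{0,j}^2|\le3\tau\nu^2\le\nu^2/n.$$
Together with (7), the total error is at most $61\,\eta\nu^2/n$. ∎

### C.3 Proof of Lemma 2

Only coordinates with $\mu_j\ne0$ matter. Let $Z_j$ be the noise in coordinate $j$ of the average, and let $s_j^2=\Sigma_{jj}/B$ be its variance. If $s_j=0$, then $b_j$ is the true sign.

Otherwise, $Z_j$ is an average of independent copies of $\sqrt{\Sigma_{jj}}\,g_1$. The density of $g_1$ is proportional to $(1-z^2/p)^{(p-3)/2}$ on $|z|<\sqrt p$, so it is symmetric and unimodal. Convolution preserves this class [17]. Thus $z\mapsto\mathbb P(|Z_j|\le z)$ is concave on $[0,\infty)$. It vanishes at $0$, and it is at least $3/4$ at $2s_j$ by Chebyshev's inequality. By symmetry,
$$\mathbb E[b_j]\operatorname{sign}(\mu_j)=\mathbb P(|Z_j|\le|\mu_j|)\ge\frac34\min\Big(1,\frac{|\mu_j|}{2s_j}\Big)\ge\frac{3|\mu_j|}{8\sqrt{m_j}},$$
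where $m_j=\mu_j^2+s_j^2$. This gives the first inequality. The second follows from Hölder's inequality in the form
$$\|\mu\|^2\le\Big(\sum_j|\mu_j|^3/\sqrt{m_j}\Big)^{2/3}\Big(\sum_jm_j\Big)^{1/3}.\qquad∎$$

### C.4 Proof of Theorem 2

Let $\nu$ be the gradient norm at the start of a round. If the algorithm returns, then $(1-\tau)\nu\le\|a_0\|\le(1-\tau)\sqrt\epsilon$, as required.

Otherwise $(1+\tau)\nu>(1-\tau)\sqrt\epsilon$, so $\nu^2\ge\epsilon/2$. Since $\rho\le1/2$,
$$\nu^2+\sigma^2/B\le\nu^2\Big(1+\frac1{2\rho^2}\Big)\le\frac{\nu^2}{\rho^2}.$$
Also $16n\tau\le16\cdot513\,\tau/\rho<1$, so Lemma 1 applies. Combining it with Lemma 2, the conditional expected decrease in the round is at least
$$\eta\nu^2\Big(\frac{3\rho}8-\frac{64}n\Big)\ge\frac{\eta\nu^2\rho}4\ge\frac{\rho\epsilon}{128L}.$$

Let $R$ be the number of completed rounds. A round moves by at most $\nu/L$ and at most doubles the gradient norm. The loss after any fixed number $r$ of rounds is therefore bounded, and summing the decreases gives $\mathbb E\min(R,r)\le128L\Delta/(\rho\epsilon)$. Letting $r\to\infty$ gives the same bound for $\mathbb ER$.

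Each completed round uses $B+n$ queries. The expected total is thus at most $1+C(L\Delta/\epsilon)(\rho k+\rho^{-2})$, and substituting $\rho$ yields the theorem. ∎

## Appendix D. Inexact Gradient Magnitudes: Proof of Theorem 3

### D.1 The Link

Let $w=c_3\tau^2$, where the absolute constant $c_3\le1/2048$ is chosen below. Let the keys be independent and uniform on $[-1,1]^d$. In this appendix $j$ indexes coordinates within one block, and $z$ denotes that block multiplied by $\sqrt d$.

Put $\psi(s)=S(s/w)-S(-s/w)$, a smoothed sign function. Define
$$V_j=\int_{u_j}^{z_j}\psi(s-u_j)\,\kappa(|s|)\,ds,\qquad y_u=1-\frac{512}d\sum_jV_j,$$
$$P=\frac\Lambda d\sum_j\int_0^{|z_j|}S_{1,2}(s)\,ds.$$
We have $0\le V_j\le\min(4,|z_j-u_j|)$ and $\|\nabla y_u\|\le512$. Both Hessians are diagonal, with entries at most $C/w$ in absolute value. So (L1) holds with $\ell=1/w$ and an absolute $C_0\ge2048$. We take $E=0$.

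For $\lambda\ge0$, the terms $\partial_jP$ and $-\lambda\partial_jy_u$ each vanish or have the sign of $z_j-u_j$. Hence
$$\sqrt d\,\big|\partial_j(P-\lambda y_u)\big|=\Lambda S_{1,2}(|z_j|)+512\,\lambda\,\kappa(|z_j|)\,|\psi(z_j-u_j)|.\tag{10}$$
Call $j$ *far* if $|z_j-u_j|>w$. For a far coordinate $|\psi|=1$, and (10) is at least $\lambda$ when $\lambda\le\Lambda$.

If $y_u\le1/2$, the average of the $V_j$ is at least $1/1024$. Coordinates that are not far contribute at most $1/2048$ to it. So at least $d/8192$ coordinates are far, which proves (L2). The constants $C_0,c_0,\delta$ do not depend on $c_3$.

Declare a point to be a hit if, for $q=w$ or for $q=1/128$,
$$\#\{j:|z_j-u_j|\le q\}\ge64qd.\tag{11}$$
At a point that is not a hit, more than half of the coordinates have $V_j\ge1/128-w\ge3/512$. Then $y_u<0$, so the block is unsolved, as Appendix A.2 requires.

### D.2 The Oracle

Put $k=\sigma^2/(2\epsilon')$. Suppose block $i$ is active and is not hit. With $v$ and $\lambda$ from (3), set
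$$\Sigma=vv^T+(k/d)I_i.$$
The vector $v$ vanishes on block $i$. For small $c$ we have $\operatorname{Tr}\Sigma\le C+k\le2k$.

Let $\hat y$ be $y_i$ rounded to a multiple of $\sqrt w$. It takes values in a fixed set of size $Q\le C/\sqrt w$. Outside block $i$, let $a=|\nabla F^{(i)}-\delta\hat yv|$. Inside block $i$, let $\sqrt d\,a_j$ be the right side of (10) with $|\psi|$ replaced by $1$.

The error outside the block is at most $C\sqrt w$. Inside it, fewer than $64wd$ entries are wrong, each by at most $512\lambda/\sqrt d\le1/\sqrt d$. Since $\|\mu\|\ge c_0\delta$, a small $c_3$ ensures $\|a-|\mu|\|\le\tau\|\mu\|$.

At all other points, set $\Sigma=0$ and $a=|\mu|$. By Lemma 3(d), the law of the reply does not involve $u_i$ when block $i$ is neither active nor hit. When it is active and not hit, $u_i$ enters only through $\hat y$ and the mean (3) of the SG.

### D.3 The Cost of One Block

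Set $r=\log(e/w)>1$ and $n=\lfloor k/r\rfloor$, and write $u=u_i$. Fix a time $t$, one of the two values of $q$, and a set $J$ of $m=\lceil64qd\rceil$ coordinates. Let $\mathcal A$ be the event that the stopped run reaches query $t$, and that this query has $|z_j-u_j|\le q$ for all $j\in J$. Condition on the coordinates of $u$ outside $J$.

Define a reference law $\mathbb Q$ by making two changes at each answered query where block $i$ is active:

- Replace $\hat y$ by an independent uniform draw from its $Q$ values.
- Remove from the mean of the SG the term $-\delta y_iv$ and the coordinates in $J$ of $-\lambda\nabla y_i$.

The reference replies do not involve $(u_j)_{j\in J}$. Query $t$, if reached, thus coincides with a vector independent of these coordinates. It follows that $\mathbb Q(\mathcal A)\le q^m$.

The vector $h$ removed from the mean lies in the range of $\Sigma$. Writing $\Sigma^+$ for the pseudoinverse,
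$$h^T\Sigma^+h\le(\delta y_i)^2+\frac dk\cdot\frac{m(512\lambda)^2}d\le1+\frac mk.$$
The likelihood ratio of a Gaussian shift has $r$-th moment $\exp\big(r(r-1)h^T\Sigma^+h/2\big)$. The ratio for $\hat y$ has $r$-th moment $Q^{r-1}$.

Let $\mathcal L=d\mathbb P/d\mathbb Q$ for the stopped run. At most $n$ replies are changed, so successive conditioning gives
$$(\mathbb E_{\mathbb Q}\mathcal L^r)^{1/r}\le Q^n\exp\Big(\frac{nr}2\Big(1+\frac mk\Big)\Big)\le e^{Ck+m/2}.$$
Since $q\ge w$, we have $q^{-1/r}\le e$. By Hölder's inequality,
$$\mathbb P(\mathcal A)\le q^{m(1-1/r)}e^{Ck+m/2}\le(e^2q)^me^{Ck}.$$

There are at most $(ed/m)^m\le(e/(64q))^m$ sets $J$. The probability that the stopped run reaches query $t$ and satisfies (11) there is therefore at most
$$(e^3/64)^me^{Ck}\le e^{Ck-wd}.$$
Summing over $q$, $t$ and $i$ gives $\sum_i\mathbb P(\mathcal B_i)\le2TN\,e^{Ck-wd}$. None of $k,w,n,N,T$ depends on $d$, so (4) holds for large $d$. Finally,
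$$(n+1)N\ge\frac{kN}r\ge c\,\frac{\tau^2}{\log(e/\tau)}\cdot\frac{L\Delta\sigma^2}{\epsilon^2},$$
which proves the theorem. ∎
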